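# Learnability of Influence in Threshold Networks with One Held-Out Node

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when influence functions can be learned in polynomial time from cascades that record who was influenced but not when. In our models, a node is influenced once the total weight of its influenced neighbors reaches an independent random threshold. We show that it suffices to run some training cascades with one known node held out, provided the threshold distributions satisfy a regularity condition. The condition covers the Independent Cascade model, the Linear Threshold model with uniform thresholds, all other concave threshold distribution functions, and non-submodular examples. The learner is improper. It works for every directed network and seed distribution, and needs only bounds on the regularity parameters.

We also determine when this is possible. Assume that juntas have no fixed-parameter learning algorithm. Allow arbitrary nonnegative weights, and let thresholds be positive and bounded, with a piecewise polynomial distribution function. Without holdouts, no such model is efficiently learnable. With one holdout, or any fixed positive number, the model is efficiently learnable if and only if the distribution function is continuous and strictly increasing between zero and the largest threshold.

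## 1 Introduction

A record of an outbreak or a marketing campaign often consists of two lists: the people with whom it started, and the people it eventually reached. From such records one would like to predict the outcome of the next cascade. The map from seed sets to expected outcomes is the *influence function* of the network [2].

Narasimhan, Parkes and Singer [1] placed this problem in the PAC framework. For the Linear Threshold (LT) and Independent Cascade (IC) models, they gave polynomial sample bounds under *partial observation*, where activation times are missing. Their polynomial time algorithms for these models require the times. They also asked whether learnability extends to generalizations of the two models.

The computational difficulty comes from feedback. When a node and its neighbors are all influenced, we cannot tell cause from effect. A cascade can also pass through states that never occur as final states, so the behavior that decides its outcome may be absent from the data.

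*Which influence models can be learned efficiently from final states, and what must the learner be allowed to do?*

We answer this question for a broad family of threshold models. The relevant operation is a *holdout*, in which a known node takes no part in a training cascade.

**Main results.** The algorithm is unconditional. The two hardness results are reductions from long-standing problems in learning theory.

- **Regular threshold models.** One holdout per cascade suffices for improper learning in polynomial time, on any directed network and under any seed distribution. The graph, weights and threshold distributions are unknown, and the distributions may differ between nodes. We learn the entire distribution of the final set (Theorem 2).

- **No holdouts.** For every continuous piecewise polynomial distribution of positive bounded thresholds, learning from ordinary cascades is at least as hard as learning juntas. This includes the standard LT model with uniform thresholds and normalized weights (Theorem 7).

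- **Gaps and atoms.** If a piecewise polynomial distribution of positive bounded thresholds has an atom, or a gap below its maximum, then learning with any fixed number of holdouts is at least as hard as learning DNF. Here weights need not be normalized (Theorem 8).

Under the junta assumption, these results classify all piecewise polynomial laws (Corollary 9). The boundary is not submodularity: for example, the distribution function $x^2$ on $[0,1]$ is on the tractable side.

**Related work.** Du et al. [3] learn influence efficiently from final sets, given a condition on how well the reachability distribution can be approximated. He et al. [4] extend [1, 3] to missing activations and to uniform random thresholds. Their proper learning results do not give efficient algorithms. Our models are essentially the general linear threshold models of Kagan, Levina and Zhu [5], who study identifiability and likelihood estimation from propagation traces.

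Amin, Heidari and Kearns [6] recover trees without timestamps. The closest use of holdouts is by Angluin, Aspnes and Reyzin [7]. They learn IC networks by activating and suppressing arbitrary sets of nodes and receiving exact activation probabilities. We suppress one node, do not control the seeds, and see random outcomes.

Several ingredients of our algorithm are borrowed. Deleting a node to remove its feedback is the cavity method [8]. Comparing a sample with a selectively thinned sample is the basis of learning from positive and unlabeled data [9]. Our regression step adapts Kalai's correlation argument for monotone functions of linear forms [10], using multicalibration updates [11]. We also use barycentric spanners [12] and a comparison argument like the least action principle for sandpiles [13]. The main step here is to turn estimates on final states into upper bounds on all states that reproduce the cascade.

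## 2 Preliminaries

**Influence models.** Let $V=\{1,\dots,n\}$ with $n\ge2$. The influence of $u$ on $v$ is a weight $w_{uv}\ge0$, with $w_{vv}=0$. Write $w_v(S)=\sum_{u\in S}w_{uv}$. A network is *normalized* if $w_v(V)\le1$ for all $v$. We do not assume this unless stated.

Node $v$ has a *threshold law*, a nondecreasing right-continuous function $\phi_v:[0,\infty)\to[0,1]$. Its *local rule* is
$$f_v(S)=\phi_v(w_v(S)).$$
Each cascade uses fresh independent variables $\theta_v$, uniform on $(0,1]$. Given seeds $X$ and held-out nodes $H$, it starts from $S=X\setminus H$. Each step adds all $v\notin H$ with $f_v(S)\ge\theta_v$. This amounts to comparing $w_v(S)$ with a threshold whose distribution function is $\phi_v$. We denote the final set by $Y(X,H)$ and put $Y(X)=Y(X,\emptyset)$. The influence function is $F_u(X)=\mathbf P(u\in Y(X))$.

The process makes sense for any monotone local rules. Call $S$ *stable* if $f_v(S)<\theta_v$ for all $v\notin S\cup H$. By induction on the steps, $Y(X,H)$ is the smallest stable set containing $X\setminus H$.

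The standard LT model has $\phi(x)=\min(x,1)$ and normalized weights. The IC model with edge probabilities $p_{uv}$ has the same distribution of final sets as the model with $\phi(x)=1-e^{-x}$ and $w_{uv}=-\ln(1-p_{uv})$ [2, 5]. Edges of probability 1 can also be represented by a concave law. Continue $\phi$ along its tangent beyond the sum of the finite weights, cap it at 1, and give these edges large finite weights.

**Definition 1 (Regular law).** *Let $K\ge1$ and let $p$ be a positive integer. A law $\phi$ is $(K,p)$-regular if it is continuous and, for all $x,t\ge0$ and $\lambda\ge1$,*
$$\phi(\lambda x)-\phi(x)\le K(\lambda-1)^{1/p},\tag{R1}$$
$$\phi(x+\lambda t)-\phi(x)\le K\lambda\big(\phi(x+t)-\phi(x)\big)^{1/p}.\tag{R2}$$

The first condition limits steepness. The second prevents a nearly flat stretch from being followed by a rise.

**Piecewise polynomial laws.** We use this term for a law with the following properties:

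- $\phi(0)=0$, $\phi(x)<1$ for $x<1$, and $\phi(1)=1$.
- The interval $[0,1)$ splits into finitely many intervals $[a,b)$ with rational endpoints, on each of which $\phi$ is a polynomial with rational coefficients.

Placing the largest threshold at 1 only fixes the scale of the weights. Such a law is *invertible* if it is continuous and strictly increasing on $[0,1]$. Let $\mathcal F_\phi$ be the class of networks in which every node has law $\phi$.

**Lemma 1 (Examples of regular laws).**

1. *Every concave law is $(1,1)$-regular.*
2. *Suppose $\phi(1)=1$ and, for some $L\ge1$ and integer $q\ge1$,*
$$t^q/L\le\phi(x+t)-\phi(x)\le Lt^{1/q}\qquad(0\le x\le x+t\le1).$$
*Then $\phi$ is $(L^2,q^2)$-regular.*
3. *Every invertible piecewise polynomial law satisfies the hypothesis of part 2.*

Part 2 also covers Beta distributions and densities on $[0,1]$ bounded above and away from zero.

**Measuring loss.** Seeds are drawn from an unknown distribution $\mu$, independently of the thresholds. The excess squared loss of a predictor $\widehat F$ is
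$$\operatorname{exc}(\widehat F)=\frac1n\sum_u\mathbf E\big[(\widehat F_u(X)-F_u(X))^2\big].$$
The expectation includes any randomness of the predictor. The cascades to be predicted have no holdouts.

**PAC learnability with holdouts.** For each training cascade, a learner with $h$ holdouts chooses $H$ with $|H|\le h$ and observes $X\sim\mu$ and $Y(X,H)$. The case $h=0$ is the partial observation setting of [1].

A class is *efficiently learnable with $h$ holdouts* if some learner, for every network in the class and every $\mu$, runs in time $\operatorname{poly}(n,1/\epsilon,1/\delta)$ and with probability at least $1-\delta$ returns a polynomial time predictor with excess loss at most $\epsilon$. The predictor need not belong to the class. Our algorithm fixes its holdouts in advance. Our lower bounds let the learner choose them after seeing $X$.

A $k$-junta is a Boolean function of $d$ variables that depends on at most $k$ of them.

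**Assumption 1.** *There is no distribution-free PAC learner for $k$-juntas with running time $C(k)\operatorname{poly}(d,1/\epsilon,1/\delta)$, where the polynomial is independent of $k$.*

The known algorithms take time $d^{\Omega(k)}$ even under the uniform distribution [14, 15]. A $k$-junta is a DNF with at most $2^k$ terms, so the assumption implies that DNF is not learnable in polynomial time. Hardness of DNF also follows from local pseudorandom generators with polynomial stretch [16].

## 3 Regular threshold models

**Theorem 2 (PAC learnability with one holdout).** *Fix $p$. There is an algorithm that, given $n,K,\epsilon,\delta$, runs in time $\operatorname{poly}(n,K,1/\epsilon,1/\delta)$ and holds out at most one node per cascade. Suppose all laws $\phi_v$ are $(K,p)$-regular. For any weights and any $\mu$, with probability at least $1-\delta$ it returns monotone, polynomial time computable rules $U_v:2^V\to[0,1]$ whose final sets $\widehat Y$, formed with the same $\theta$, satisfy:*

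1. *$\widehat Y(X,H)\supseteq Y(X,H)$ for all $X$, $H$ and $\theta$;*
2. *$\mathbf P_{X\sim\mu,\theta}\big(\widehat Y(X)\ne Y(X)\big)\le\epsilon$.*

*In particular, this class is efficiently learnable with one holdout.*

Appendix A contains the proofs for this section. The argument has three parts.

**What a holdout reveals.** Put $A_v=Y(X,\{v\})$, and define a measure of total mass at most 1 by
$$Q_v[\psi]=\mathbf E\big[\mathbf 1(v\notin X)\,\psi(A_v)\big].$$

**Lemma 3 (Removing feedback).** *For $v\notin X$, we have $v\notin Y(X)$ if and only if $f_v(A_v)<\theta_v$, and in that case $Y(X)=A_v$. Consequently, for every function $\psi$,*
$$\mathbf E\big[\mathbf 1(v\notin Y(X))\,\psi(Y(X))\big]=Q_v[(1-f_v)\psi].\tag{1}$$

Thus we can estimate correlations with $f_v$ under $Q_v$.

**Learning a rule on final states.** These correlations suffice even when the law is unknown and the weights differ by arbitrarily large factors.

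**Lemma 4 (Local regression).** *Let $\phi_v$ be $(K,p)$-regular. Using ordinary cascades and cascades with $v$ held out, one can find, with probability at least $1-\delta'$, a function $g:2^V\to[0,1]$ with $Q_v[|f_v-g|]\le\alpha$. For fixed $p$, finding and evaluating $g$ take time $\operatorname{poly}(n,K,1/\alpha,1/\delta')$.*

**From final states to all states.** A simulation using $g$ could stop too early or overshoot, since $g$ may be wrong on intermediate states. The next lemma shows that a monotone upper bound on those states is enough.

**Lemma 5 (Upper bounds that are tight on final states).** *If the rules $U_v$ are monotone and $f_v\le U_v\le1$ everywhere, then $\widehat Y(X,H)\supseteq Y(X,H)$ always, and*
$$\mathbf P\big(\widehat Y(X)\ne Y(X)\big)\le\sum_vQ_v[U_v-f_v].$$

### 3.1 Efficient computation

Let $\chi(S)$ be the indicator vector of $S$. Set
$$\xi=\frac{\epsilon}{4n},\qquad \delta'=\frac{\delta}{3n},\qquad J=\Big\lceil3(Kn/\xi)^p\Big\rceil,\qquad N=\Big\lceil\frac{2nJ}{\xi\delta'}\Big\rceil,\qquad \alpha=\frac{\delta'}{JN}.$$
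For each node $v$, do the following.

1. Compute $g$ by Lemma 4.
2. Draw $N$ fresh cascades with $v$ held out, and keep those with $v\notin X$. Place each kept final set $A^i$ in group $\lceil Jg(A^i)\rceil\in\{0,\dots,J\}$.
3. Say that a group *covers* $S$ if there are real numbers $c_i$, indexed by its members, with
$$\sum_ic_i=1,\qquad\sum_i|c_i|\le n,\qquad\sum_ic_i\chi(A^i)\ge\chi(S\setminus\{v\}).\tag{2}$$
4. Let $U_v(S)$ be the minimum of 1 and the numbers $(j+1)/J+\xi$ over groups $j$ that cover $S$.

Evaluating $U_v$ takes at most $J+1$ linear programs. The coefficients in (2) may be negative, which allows a small sample to cover most future final sets. Condition (R2) ensures that this extrapolation still gives an upper bound. The running time has large degree, and we have not optimized it.

The learner can also rely on absences that occur by chance.

**Corollary 6 (Random absences).** *Under the hypotheses of Theorem 2, suppose each node is absent independently with probability $\sigma\in(0,1/2]$, independently of seeds and thresholds, and the absent set $H$ is recorded. A passive learner obtains $\mathbf P(\widehat Y(X,H)\ne Y(X,H))\le\epsilon$, with probability at least $1-\delta$, in time polynomial also in $1/\sigma$. If $\sigma\le1/n$, its disagreement probability on cascades without absences is at most $4\epsilon$.*

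## 4 Threshold models without holdouts

The holdout cannot be dispensed with, even when the threshold law is known.

**Theorem 7 (Hardness under partial observation).** *Let $\phi$ be a continuous piecewise polynomial law. Under Assumption 1, the normalized networks in $\mathcal F_\phi$ are not efficiently learnable without holdouts. In particular, this holds for the standard LT model.*

The proof, in Appendix B, places gates on a cycle so that each cascade either stops at its seeds or reaches every node. A cascade then reveals a single bit. A fixed point argument tunes the weights so that the distribution of this bit depends only on the value of a given junta.

## 5 Threshold models with a gap or an atom

A law that is not invertible has a rise preceded by an interval that is flat, or flat at a sufficiently small scale. Such an interval can hide the weights.

**Theorem 8 (Hardness with holdouts).** *Let $\phi$ be a piecewise polynomial law that is not invertible, and fix $h\ge0$. If $\mathcal F_\phi$, with unrestricted nonnegative weights, is efficiently learnable with $h$ holdouts, then DNF is PAC learnable in polynomial time.*

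Appendix C represents each term of a DNF by many nodes. On a negative example, they all receive weights in the flat interval. On a positive example, slightly more of them are influenced. This sets off alarm nodes that influence all the term nodes, concealing which term was satisfied.

**Corollary 9 (Dichotomy).** *Under Assumption 1, for every piecewise polynomial law $\phi$ and every fixed $h\ge0$, the class $\mathcal F_\phi$ is efficiently learnable with $h$ holdouts if and only if $h\ge1$ and $\phi$ is invertible.*

*Proof.* Lemma 1 and Theorem 2 give sufficiency. Theorem 8 excludes laws that are not invertible. Theorem 7 excludes invertible laws when $h=0$. ∎

## 6 Conclusion

For regular threshold models, final sets and single holdouts suffice to learn the distribution of outcomes in polynomial time. Among piecewise polynomial laws, and under the junta assumption, both the holdout and invertibility are necessary. Our learner is improper and must know which node was held out. The lower bounds do not cover unbounded thresholds such as those of the IC model, and Theorem 8 uses weights that are not normalized. It remains to classify normalized networks with holdouts and to find algorithms with practical running times.

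# Appendix

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

A concave law is continuous, since it is right-continuous at zero. Concavity gives
$$\phi(\lambda x)-\phi(x)\le(\lambda-1)(\phi(x)-\phi(0)),\qquad \phi(x+\lambda t)-\phi(x)\le\lambda(\phi(x+t)-\phi(x)).$$
This proves part 1.

For part 2, (R1) is trivial if $x\ge1$ or $\lambda\ge2$. Otherwise its left side is at most $L(\lambda-1)^{1/q}\le L^2(\lambda-1)^{1/q^2}$. For (R2), put $\Delta=\phi(x+t)-\phi(x)$. If $x+t\ge1$, the left side equals $\Delta$. Otherwise $t\le(L\Delta)^{1/q}$, so the left side is at most $L(\lambda t)^{1/q}\le L^2\lambda\Delta^{1/q^2}$.

For part 3, let $P$ be a polynomial of degree $q\ge1$, with leading coefficient $a$, that is nondecreasing on $[x,x+t]$. Its $q$-th finite difference with step $t/q$ equals $a\,q!\,(t/q)^q$. This difference has absolute value at most $2^q(P(x+t)-P(x))$. Hence
$$P(x+t)-P(x)\ge c_Pt^q\tag{3}$$
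for a constant $c_P>0$. If an invertible law has $m$ pieces, all are nonconstant, and any subinterval of $[0,1]$ of length $t$ meets one of them in length at least $t/m$. This gives the lower bound. The upper bound holds because the law is Lipschitz. ∎

We will also use the following consequence. Every piecewise polynomial law has constants $c,q>0$ such that
$$1-\phi(1-t)\ge ct^q\qquad(0<t\le1).\tag{4}$$
Indeed, either $\phi$ jumps at 1, or its last piece is nonconstant. In the second case, (3) proves (4) for small $t$, and monotonicity gives the rest.

### A.2 Proof of Lemma 3

The set $Y(X)$ is also stable when $v$ is held out, so $A_v\subseteq Y(X)$. If $f_v(A_v)<\theta_v$, then $A_v$ contains $X$ and is stable without the holdout. Thus $Y(X)=A_v$, which excludes $v$. Otherwise $f_v(Y(X))\ge\theta_v$, and stability forces $v\in Y(X)$.

Finally, $(X,A_v)$ is independent of $\theta_v$. Averaging over $\theta_v$ gives (1). ∎

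### A.3 Proof of Lemma 4

Drop the subscript $v$, and assume $\alpha\le1$. Write $\chi_u(S)=\mathbf 1(u\in S)$ and $\chi_0=1$.

**An affine test for each level.** We claim that for every $\ell\in[0,1]$ there is a function $L_\ell=\sum_{u=0}^na_u\chi_u$, with $\sum_u|a_u|\le3n$, such that on all sets
$$(f-\ell)L_\ell\ge K^{-p}(f-\ell)_+^{p+1}.\tag{5}$$

If $f\le\ell$ everywhere, take $L_\ell=0$. If $f\ge\ell$ everywhere, take $L_\ell=1$. Otherwise continuity gives $x>0$ with $\phi(x)=\ell$. Put
$$L_\ell(S)=-1+\sum_{u\in S}\min(w_{uv}/x,\,2).$$
If $w(S)\le x$, both factors on the left of (5) are nonpositive, and the right side is zero. If $w(S)>x$, then $f(S)\ge\ell$, and (R1) gives
$$L_\ell(S)\ge\min\big(w(S)/x-1,\,1\big)\ge\big((f(S)-\ell)/K\big)^p.$$
This proves (5).

**The algorithm.** Put $B=\lceil21nK^p(4/\alpha)^{p+1}\rceil$ and $\eta=B^{-2}$. Start with $g=0$.

In each round, form the cells $C_j=\{S:\lceil Bg(S)\rceil=j\}$ for $0\le j\le B$. For each test $\psi=\pm\mathbf 1_{C_j}\chi_u$, where $0\le u\le n$, estimate $Q[(f-g)\psi]$ within $\eta$. If some estimate is at least $2\eta$, replace $g$ by $g+\eta\psi$, clipped to $[0,1]$. Otherwise stop. Allow at most $\eta^{-2}+1$ rounds.

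By (1),
$$Q[(f-g)\psi]=Q[(1-g)\psi]-\mathbf E\big[\mathbf 1(v\notin Y(X))\psi(Y(X))\big].$$
The first term is a bounded average over cascades with $v$ held out. The second is a bounded average over ordinary cascades. Use $O(\eta^{-2}\log(nB/\delta'))$ fresh cascades of each kind per round. By Hoeffding's inequality and a union bound, all estimates are accurate with probability at least $1-\delta'$.

On this event, each update lowers $Q[(f-g)^2]$ by at least $2\eta^2-\eta^2=\eta^2$. Clipping can only lower it further. The algorithm therefore stops within the allowed number of rounds, and then $|Q[(f-g)\psi]|\le3\eta$ for every test. To evaluate $g(S)$, replay the updates.

**Accuracy.** Let $\bar g=\lceil Bg\rceil/B$, so that $0\le\bar g-g\le1/B$. Apply (5) on $C_j$ with $\ell=j/B$ and sum:
$$K^{-p}Q[(f-\bar g)_+^{p+1}]\le\sum_jQ[\mathbf 1_{C_j}(f-g)L_{j/B}]+\frac{3n}{B}\le9n\eta(B+1)+\frac{3n}{B}\le\frac{21n}{B}.$$
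Hölder's inequality now gives $Q[(f-g)_+]\le\alpha/4+1/B$. The tests with $u=0$ give $|Q[f-g]|\le6/B$. Therefore
$$Q[|f-g|]=2Q[(f-g)_+]-Q[f-g]\le\alpha/2+8/B\le\alpha.\qquad∎$$

### A.4 Proof of Lemma 5

A set that is stable for the rules $U_v$ is stable for the rules $f_v$. This proves the inclusion.

If $\widehat Y(X)\ne Y(X)$, then $Y(X)$ is not stable for the rules $U_v$. So some $v\notin Y(X)$ has $U_v(Y(X))\ge\theta_v$. By Lemma 3,
$$v\notin X\quad\text{and}\quad f_v(A_v)<\theta_v\le U_v(A_v).$$
Since $\theta_v$ is independent of $(X,A_v)$, this event has probability $Q_v[U_v-f_v]$. Sum over $v$. ∎

### A.5 Proof of Theorem 2

Fix $v$. Condition on a function $g$ with $Q_v[|f_v-g|]\le\alpha$, which step 1 supplies except with probability $\delta'$. A group that covers a set also covers its subsets, so $U_v$ is monotone.

**The rule is an upper bound.** By Markov's inequality and a union bound, except with probability $NJ\alpha=\delta'$, every kept set satisfies $|f_v(A^i)-g(A^i)|\le1/J$. Assume this holds. On group $j$, the values of $f_v$ then lie in $[(j-2)/J,(j+1)/J]$.

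Suppose group $j$ covers $S$. Let $x$ and $x+t$ be the smallest and largest values of $w_v(A^i)$ in the group. Then $\phi_v(x+t)-\phi_v(x)\le3/J$. Since the weights are nonnegative, (2) gives
$$w_v(S)\le\sum_ic_iw_v(A^i)=x+\sum_ic_i\big(w_v(A^i)-x\big)\le x+nt.$$
By (R2),
$$f_v(S)\le\phi_v(x)+Kn(3/J)^{1/p}\le(j+1)/J+\xi.$$
Hence $f_v\le U_v$ on every set.

**The rule is tight on final states.** Consider $N+1$ independent cascades with $v$ held out, kept and grouped as in step 2. Call a cascade *exceptional* if it is kept and the other members of its group do not cover its final set.

Within a group, the vectors $(1,\chi(A^i))$ span a space of dimension at most $n$, because coordinate $v$ vanishes. Among these vectors, choose a basis that maximizes the absolute determinant in fixed coordinates for their span. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. The first coordinate shows that the coefficients sum to 1. They therefore satisfy (2), and each group has at most $n$ exceptional members.

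By exchangeability, the last cascade is exceptional with probability at most $n(J+1)/(N+1)\le\xi\delta'$. Apply Markov's inequality over the first $N$ cascades. Except with probability $\delta'$, the sets $A$ not covered by group $\lceil Jg(A)\rceil$ have $Q_v$-measure at most $\xi$.

Every other set satisfies $U_v(A)\le g(A)+2/J+\xi$. Thus
$$Q_v[U_v-f_v]\le\alpha+2/J+2\xi\le4\xi=\epsilon/n.$$

**Completing the proof.** The total failure probability over all nodes is at most $3n\delta'=\delta$. Lemma 5 gives both assertions, and all parameters are polynomial for fixed $p$.

To predict influence, average the indicator vectors of $\lceil1/\epsilon\rceil$ simulations of $\widehat Y(X)$. In each coordinate, the expected squared bias is at most $\epsilon$ and the variance is at most $\epsilon/4$. Running the algorithm with $\epsilon/2$ gives the required excess loss. ∎

### A.6 Proof of Corollary 6

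Redefine $A_v=Y(X,H\cup\{v\})$, and let $Q_v$ also average over $H\setminus\{v\}$. The distribution of this set does not depend on whether $v$ is absent. Cascades with $v$ absent therefore supply the samples for $Q_v$. Cascades with $v$ present supply the left side of (1), by Lemma 3 applied to the network without $H\setminus\{v\}$. Each kind occurs with probability at least $\sigma$, so polynomially many cascades supply enough of both with high probability.

The proof of Lemma 5 applies to the present nodes and gives the same upper bound. Sections A.3 and A.5 are otherwise unchanged. For the last assertion, $\mathbf P(H=\emptyset)\ge(1-1/n)^n\ge1/4$. ∎

## B Proof of Theorem 7

Let $c(x)=\tilde c(x_{i_1},\dots,x_{i_k})$ be the unknown junta, with $k\ge1$. Put $\lambda=1/(k+1)$.

**The network.** Create a gate $g_z$ for each $z\in\{0,1\}^k$. Arrange the gates in a fixed cycle, and let $g_z^-$ be the predecessor of $g_z$. Each gate has $2d$ private input nodes $(z,i,a)$, for $1\le i\le d$ and $a\in\{0,1\}$. Add a node $o$ with no incoming edges. Thus $n=2^k(2d+1)+1$.

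For parameters $\tau_z\in[0,\lambda]$, assign the following weights, with all others zero.

- Each input $(z,i,a)$ receives weight 1 from $g_z^-$.
- Gate $g_z$ receives weight $\lambda$ from each $(z,i_j,z_j)$, weight $\lambda-\tau_z$ from $o$, and weight $\tau_z$ from $g_z^-$.

Every node except $o$ has total incoming weight 1, so the network is normalized. Encode $x$ by the seed set $X(x)$ consisting of $o$ and all nodes $(z,i,x_i)$.

If a gate is influenced, then so are all inputs of the next gate, and then that gate itself. The cascade therefore reaches $V$. If no gate is influenced in the first step, the cascade stops at $X(x)$, since $\phi(0)=0$. Writing $y=(x_{i_1},\dots,x_{i_k})$ and using Hamming distance, the probability of stopping is
$$Z_y(\tau)=\prod_z\Big(1-\phi\big(1-\tau_z-\lambda\operatorname{dist}(y,z)\big)\Big).$$

**Tuning the weights.** Put $\zeta=(1-\phi(1-\lambda))^{2^k}>0$. If $\tau_y=0$, the factor with $z=y$ vanishes. If $\tau_y=\lambda$, every argument of $\phi$ is at most $1-\lambda$, so $Z_y\ge\zeta$.

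The Poincaré–Miranda theorem [17] states that a continuous map $G:[0,\lambda]^m\to\mathbb R^m$ has a zero if each coordinate $G_y$ is nonpositive on the face $\tau_y=0$ and nonnegative on the face $\tau_y=\lambda$. Apply it with $m=2^k$ and $G_y=Z_y-\zeta(1-\tilde c(y))$. We obtain weights such that, for every $x$,
$$\mathbf P\big(Y(X(x))=X(x)\big)=\zeta(1-c(x)).$$

**The reduction.** We never need to compute these weights. Given $(x,c(x))$, output the final set $X(x)$ with probability $\zeta(1-c(x))$, and otherwise output $V$. This is exactly a cascade of the network.

Run the assumed learner with accuracy $\epsilon'=\epsilon\zeta^2/(4n)$. A fixed gate $g$ has $F_g(X(x))=1-\zeta(1-c(x))$. Thresholding $\widehat F_g$ at $1-\zeta/2$ therefore predicts $c$ with error at most $4n\epsilon'/\zeta^2=\epsilon$. Since $\zeta$ depends only on $k$ and $\phi$, the running time is $C(k)\operatorname{poly}(d,1/\epsilon,1/\delta)$. This contradicts Assumption 1. ∎

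## C Proof of Theorem 8

We may assume $h\ge1$. Let $c$ be an unknown DNF on $d$ variables, padded with false terms to have a known number $s$ of terms. Polynomials in this proof may depend on $\phi$ and $h$.

**A flat interval before a rise.** There are $b\in(0,1]$, $\pi=\lim_{x\uparrow b}\phi(x)$ and $\beta\ge1/\operatorname{poly}(d)$ with the following property. For every $\nu>0$ there is $t\in(0,b/(3d)]$ such that
$$\pi-\nu\le\phi\le\pi\ \text{ on }[b-3dt,b),\qquad\phi(b+t)\ge\pi+\beta.\tag{6}$$
To see this, distinguish two cases.

- *Atom case.* If $\phi$ is discontinuous, let $b$ be a jump and $\beta$ its size. Every sufficiently small $t$ works. We also require $\phi(3dt)\le\nu$, which is possible by right continuity at zero.
- *Gap case.* Otherwise, take a maximal interval $[a,b]\subset[0,1)$, with $a<b$, on which $\phi$ is constant. Put $t=(b-a)/(3d)$. The piece starting at $b$ is nonconstant, so (3) and monotonicity supply $\beta$.

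**The network.** Let $N$ be an integer to be chosen later. There are four kinds of nodes.

1. Each term has $N$ *term nodes*.
2. Each pair $(i,e)$, with $1\le i\le d$ and $e\in\{0,1\}$, has $3h$ *literal nodes*. Each sends weight $t/h$ to every term node whose term is not violated by setting $x_i=e$.
3. *Bias nodes* together send weight $b+2t-3dt$ to each term node. In the atom case there is one bias node. In the gap case, $\lceil h/t\rceil$ bias nodes share this weight equally, so each sends at most $t/h$.
4. There are $h+1$ *alarms*. Put $D=\pi sN+\beta N/2$. Each alarm receives weight $1/D$ from every term node, and sends weight 1 to every term node and every other alarm.

All other weights are zero. The size is $n=sN+\operatorname{poly}(d)$, independently of $\nu$. The seed set $X(x)$ consists of the bias nodes and the literal nodes of all pairs $(i,x_i)$.

If $j$ coordinates of $x$ violate a term, its nodes receive weight $b+2t-3tj$ from the seeds. Unless the single bias node of the atom case is held out, the holdouts reduce this weight by at most $t$. By (6), each present term node is then influenced in the first step with probability

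- at least $\pi+\beta$ if its term is satisfied;
- in $[\pi-\nu,\pi]$ otherwise.

These events are independent. Let $W$ count them. In the second step, each present alarm is influenced with probability $\phi(W/D)$. If any is, the cascade reaches every present term node and alarm. Otherwise it stops.

**Simulating cascades.** Require $N\ge8h/\beta$ and $\nu\le\beta/(8s)$, and put
$$\rho=sN\nu+\exp\big(-\beta^2N/(8s)\big).$$
Given $(x,c(x))$ and the learner's choice of $H$, use the first applicable rule below.

1. *The single bias node of the atom case is held out.* Return $X(x)\setminus H$. Each term node receives weight at most $3dt$, so the true final set differs with probability at most $sN\nu$.

2. *The label is 1.* Return all present seeds, term nodes and alarms. In the true process,
$$\mathbf EW\ge(\pi-\nu)sN+\beta N-h\ge D+\beta N/4.$$
Hoeffding's inequality gives $\mathbf P(W<D)\le\rho$. At least one alarm is present, so the returned set is correct whenever $W\ge D$.

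3. *The label is 0.* Influence each present term node independently with probability $\pi$, and then run the alarm stage. The total variation error is at most $sN\nu$.

This simulation uses no information about the terms beyond the label. Its total variation error is at most $\rho$ per cascade.

**Recovering the label.** Put
$$\zeta=\tfrac12\big(1-\phi(1-\beta/(4s))\big)^{h+1}.$$
By (4), $\zeta\ge1/\operatorname{poly}(d,s)$. Suppose $\rho\le\zeta/4$, and consider a fixed alarm $u$ in a cascade without holdouts.

If $c(x)=1$, the preceding calculation gives $F_u(X(x))\ge1-\zeta/4$.

If $c(x)=0$, then $\mathbf EW\le\pi sN$. By Hoeffding's inequality, $W\le D-\beta N/4$ with probability at least $1/2$. Since $\pi+\beta\le1$, we have $D\le sN$, and on this event $W/D\le1-\beta/(4s)$. Hence with probability at least $\zeta$ no alarm is influenced, and $F_u(X(x))\le1-\zeta$.

Take a predictor with excess loss at most $\epsilon'=\epsilon\zeta^2/(16n)$. Thresholding its coordinate $u$ at $1-\zeta/2$ predicts $c$ with error at most $\epsilon$.

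**Choosing the parameters.** At accuracy $\epsilon'$ and failure probability $\delta/2$, the assumed learner uses at most $m=\operatorname{poly}(N,d,s,1/\epsilon,1/\delta)$ cascades. This bound does not depend on $\nu$.

The second term of $\rho$ decays exponentially in $N$, at an inverse polynomial rate. We can therefore choose $N=\operatorname{poly}(d,s,1/\epsilon,1/\delta)$, and then $\nu$ small enough, so that all the requirements above hold and $m\rho\le\delta/2$. Coupling the cascades one at a time, the simulated and true interactions agree except with probability $\delta/2$, even when the holdouts are chosen adaptively. We have thus learned $c$ to error $\epsilon$, with probability at least $1-\delta$, in polynomial time. ∎
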